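# Lopsided Convergence with Adaptive Truncation in Place of Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract** Royset and Wets showed that lopsided convergence of bifunctions, together with a tightness condition, yields hypo-convergence of the inf-projections and hence of optimality functions. We replace tightness by an explicit rule that truncates the inner minimization and sets the tolerance, using only the approximations seen so far. Suppose that the outer space is separable and the inner space is separable and locally compact. Under lopsided convergence alone, the outer limits of the truncated hypographs and of the near-stationary sets then equal the limiting hypograph and the set of all quasi-stationary points. Both converge along one subsequence, which can be given upper density one if the outer space is also locally compact. No rule that avoids spurious limits can guarantee positive lower density. We also prove that some sequential method recovers the nonnegativity set of the inf-projection as an outer limit, for every lop-convergent sequence, if and only if the inner space is separable and locally compact. Other inner spaces are covered under an equi-Lipschitz or a weak semicontinuity assumption.

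**Keywords** lopsided convergence, hypo-convergence, optimality functions, consistent approximations, adaptive tolerances

**Mathematics Subject Classification (2020)** 90C46 · 49J53 · 90C47

## 1 Introduction

Many optimization problems are accessible only through a sequence of approximations. Polak's theory of consistent approximations [14] uses optimality functions to certify that limits of near-stationary points of the approximations satisfy the optimality condition of the actual problem. One would also like to know that no such point of the actual problem is overlooked.

Royset and Wets [16] approach these questions by writing an optimality function as an inf-projection $h=\inf_y F(\cdot,y)$ and using lopsided convergence [2, 7, 8]. Their central results are that lop-convergence of $F^\nu$ to $F$ gives
$$\limsup \operatorname{hypo} h^\nu\subset \operatorname{hypo} h \tag{1}$$
[16, Theorem 4.1], and that *ancillary-tight* lop-convergence gives hypo-convergence [16, Theorem 4.2]. Under a second tightness condition, each quasi-stationary point is a limit of near-maximizers of $h^\nu$ for *some* vanishing tolerances [16, Theorem 5.2].

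The later paper [17] allows general domains, relaxes the definition and supplies error estimates, but it again relies on tightness to pass from bifunctions to their projections. Recent stability results for value functions appear in [6]. For composite optimization, [12, Theorem 3.1], building on [15], gives conditions under which every stationary point can be approached, again with tolerances that are only shown to exist. Two difficulties therefore remain. Tightness may fail, and suitable tolerances depend on an unknown rate of convergence. Both occur for polynomials on the real line (Example 2.1).

In this paper, we address both. At stage $\nu$, a rule chooses an integer $k_\nu$ from the first $\nu$ approximations. This integer determines a subset for the inner minimization and the tolerance $1/k_\nu$. For bifunctions on $\mathbb R^n\times\mathbb R^m$, with no assumption beyond lop-convergence, we obtain the following.

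- After truncation, (1) is an equality, and the cluster points of the near-stationary sets are exactly the quasi-stationary points.
- The hypographs and all relaxed level sets converge along a common subsequence. With a second rule, this subsequence has upper density one.
- No sequential rule that preserves the inclusion (1) can guarantee a subsequence of positive lower density.

The first two statements are proved in metric spaces under an admissibility condition that ancillary tightness implies. The outer space is assumed separable, and also locally compact for the density statement. In particular, our main theorem contains [16, Theorem 4.2] for separable outer spaces. We further determine all pairs of metric spaces on which exact recovery is possible from lop-convergence alone. Without tightness, our conclusions concern *truncated* inf-projections, since they are false for the untruncated ones.

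Several ideas come from elsewhere. Slowly moving parameters go back to Attouch's diagonalization lemma [1], which uses the whole sequence in advance. In computable analysis, closed sets described by limits of negative information are known to be sets of cluster points of computable sequences; see [10, Proposition 3.9] and [5, Section 9]. That fact and the "true stages" of computability theory [18] suggested our approach. Our impossibility results are in the spirit of Bakushinskii's veto on parameter choices that ignore the error level [3]. To our knowledge, the rules below, their consequences for lopsided convergence, and the characterization of the spaces are new.

Section 2 fixes the terminology. Section 3 introduces truncations and the algorithm, and Section 4 proves the convergence results. Section 5 shows what cannot be achieved. Section 6 gives examples.

## 2 Bifunctions and Optimality Functions: Definitions and Examples

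Let $\mathcal X$ and $\mathcal Y$ be nonempty metric spaces, the *outer* and *inner* space, with both metrics denoted by $d$. We consider bifunctions $F:X\times Y\to\mathbb R$ and $F^\nu:X^\nu\times Y^\nu\to\mathbb R$, where $X,X^\nu\subset\mathcal X$ and $Y,Y^\nu\subset\mathcal Y$ are nonempty. Their inf-projections are
$$h(x):=\inf_{y\in Y}F(x,y),\qquad h^\nu(x):=\inf_{y\in Y^\nu}F^\nu(x,y),$$
extended by $-\infty$ outside $X$ and $X^\nu$, respectively. We write $\operatorname{hypo}h:=\{(x,\alpha)\in\mathcal X\times\mathbb R: h(x)\ge\alpha\}$ and use $\inf\emptyset=\operatorname{dist}(x,\emptyset)=\infty$.

The letter $N$ always denotes an infinite subset of $\mathbb N=\{1,2,\dots\}$, and $\to^N$ is convergence along $N$. A point belongs to the outer limit $\limsup_N A^\nu$ if each of its neighborhoods meets $A^\nu$ for infinitely many $\nu\in N$. It belongs to the inner limit if this happens for all large $\nu\in N$. When the two limits agree, we write $\lim_N A^\nu$. The subscript is omitted if $N=\mathbb N$. Hypo-convergence means convergence of the hypographs in this sense. The upper and lower densities of $N$ are the upper and lower limits of $|N\cap[1,n]|/n$.

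**Definition 2.1 (lopsided convergence)** The bifunctions $F^\nu$ lop-converge to $F$ if the following hold.

(i) For all $N$, $y\in Y$ and $x^\nu\in X^\nu$ with $x^\nu\to^N x\in\mathcal X$, there are $y^\nu\in Y^\nu$ with $y^\nu\to^N y$ such that $\limsup_N F^\nu(x^\nu,y^\nu)\le F(x,y)$ if $x\in X$, and $F^\nu(x^\nu,y^\nu)\to^N-\infty$ if $x\notin X$.

(ii) Each $x\in X$ has a *recovery sequence* $x^\nu\in X^\nu$, $x^\nu\to x$, with the following property. For all $N$ and $y^\nu\in Y^\nu$ with $y^\nu\to^N y\in\mathcal Y$, we have $\liminf_N F^\nu(x^\nu,y^\nu)\ge F(x,y)$ if $y\in Y$, and $F^\nu(x^\nu,y^\nu)\to^N\infty$ if $y\notin Y$.

This is [16, Definition 4.1], with the subsequences used in the proofs there made explicit. The convergence is *ancillary-tight* if each $x\in X$ has a recovery sequence such that, for every $\varepsilon>0$, some compact $K\subset\mathcal Y$ satisfies
$$\inf_{Y^\nu\cap K}F^\nu(x^\nu,\cdot)\le h^\nu(x^\nu)+\varepsilon\quad\text{for large }\nu .$$
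It is *tight* if, in addition, for every $\varepsilon>0$ some compact $A\subset\mathcal X$ satisfies $\sup_A h^\nu\ge\sup h^\nu-\varepsilon$ for large $\nu$.

An *optimality function* for a minimization problem is an upper semicontinuous function $\theta:X\to[-\infty,0]$, defined at least on the feasible set, that vanishes at all local minimizers. Its zeros are the *quasi-stationary points*, and the feasible ones are *stationary*. For any bifunction we put
$$Q(F):=\{x: h(x)\ge0\}.$$
If $h$ is an optimality function, then $Q(F)$ is its set of quasi-stationary points.

**Example 2.1 (a stationary point that is missed)** For $\delta\ge0$, consider minimizing over $\mathbb R$ a polynomial with derivative $p_\delta(x)=(x-1)(x^2+\delta)$. Let
$$G_\delta(x,y):=p_\delta(x)(y-x),\qquad x,y\in\mathbb R .$$
The inf-projection is an optimality function, equal to $0$ at the zeros of $p_\delta$ and to $-\infty$ elsewhere. Thus $Q(G_\delta)=\{1\}$ for $\delta>0$, while $Q(G_0)=\{0,1\}$. If $\delta_\nu\to\delta$, then $G_{\delta_\nu}$ converges locally uniformly to $G_\delta$, and therefore lop-converges. For positive $\delta_\nu\to0$, the inclusion (1) is strict and no finite tolerance reveals the origin.

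Adding $\frac12(y-x)^2$ makes the convergence tight, with inf-projections $-\frac12p_{\delta_\nu}^2$. Still, no prescribed tolerances $\varepsilon^\nu\to0$ are safe. For $\delta_\nu=(\varepsilon^\nu)^{1/4}+1/\nu$ and large $\nu$, we have $\frac12p_{\delta_\nu}^2\ge\delta_\nu^2/8>\varepsilon^\nu$ on $[-\frac12,\frac12]$.

## 3 Truncations and Algorithms

### 3.1 Admissible Truncations

A *truncation* is a family of sets $B^\nu_1\subset B^\nu_2\subset\dots\subset Y^\nu$, $\nu\in\mathbb N$. It defines
$$h^\nu_k(x):=\inf_{y\in B_k^\nu}F^\nu(x,y)\ \text{ for }x\in X^\nu,\qquad h_k^\nu(x):=-\infty\ \text{ otherwise}.$$
We call $k$ the *level*. The functions $h_k^\nu$ are nonincreasing in $k$.

**Definition 3.1 (admissible truncation)** A truncation is admissible if

(A1) whenever $x^\nu\to^N x$ and $\alpha\in\mathbb R$ exceeds $h(x)$, there is a $k$ with $h_k^\nu(x^\nu)<\alpha$ for all large $\nu\in N$;

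(A2) for every $x\in X$ and $k$, there are $x^\nu\to x$ with $\liminf h_k^\nu(x^\nu)\ge h(x)$.

For the trivial truncation $B_k^\nu=Y^\nu$, admissibility is the same as hypo-convergence of $h^\nu$ to $h$. Other truncations are admissible under much weaker assumptions. An *exhaustion* of a metric space is an increasing sequence of compact sets whose interiors cover the space. Every separable, locally compact metric space has one.

**Proposition 3.1 (sufficient conditions for admissibility)** *Suppose that $F^\nu$ lop-converges to $F$. Each of the following truncations is admissible.*

(a) *$B_k^\nu=Y^\nu\cap K_k$, where $\{K_k\}$ is an exhaustion of $\mathcal Y$.*

(b) *$B_k^\nu=\{y_1^\nu,\dots,y_k^\nu\}$, where $\{y_i\}$ is a dense sequence in $Y$ and $y_i^\nu\in Y^\nu$ satisfies $d(y_i,y_i^\nu)\le\operatorname{dist}(y_i,Y^\nu)+1/\nu$. Here we assume that each $(x,y)\in\mathcal X\times Y$ has an open neighborhood $U\times V$ and a constant $L$ such that $F^\nu(x',\cdot)$ is $L$-Lipschitz on $Y^\nu\cap V$ for all $\nu$ and $x'\in X^\nu\cap U$.*

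(c) *$B_k^\nu=\{y\in Y^\nu:\|y\|\le k\}$, provided that $\mathcal Y$ is a reflexive Banach space and Definition 2.1(ii) holds also for weakly convergent $y^\nu$.*

(d) *$B_k^\nu=Y^\nu$, provided that the convergence is ancillary-tight.*

**Proof.** In case (b), Definition 2.1(i), applied to any recovery sequence, gives $\operatorname{dist}(y_i,Y^\nu)\to0$. Hence $y_i^\nu\to y_i$ for each $i$.

We verify (A1). Indices with $x^\nu\notin X^\nu$ satisfy the required inequality, so we may assume that $x^\nu\in X^\nu$ for all $\nu\in N$. If $x\in X$, choose $y\in Y$ with $F(x,y)<\alpha$. Otherwise choose any $y\in Y$. Definition 2.1(i) provides $y^\nu\in Y^\nu$ with $y^\nu\to^N y$ and $\limsup_N F^\nu(x^\nu,y^\nu)<\alpha$. In cases (a), (c) and (d), there is a $k$ with $y^\nu\in B_k^\nu$ for all large $\nu\in N$, which proves (A1). In case (b), every $y_i\in V$ satisfies
$$\limsup\nolimits_N F^\nu(x^\nu,y_i^\nu)\le\limsup\nolimits_N F^\nu(x^\nu,y^\nu)+L\,d(y_i,y).$$
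The right-hand side is below $\alpha$ if $y_i$ is close enough to $y$, and then $k=i$ serves.

For (A2), let $x^\nu$ be a recovery sequence for $x\in X$. Let $K\subset\mathcal Y$ be compact or, in case (c), a closed ball. We claim that
$$\liminf_\nu\ \inf_{Y^\nu\cap K}F^\nu(x^\nu,\cdot)\ge h(x). \tag{2}$$
Otherwise, there are a real $\beta<h(x)$ and points $y^\nu\in Y^\nu\cap K$ with $F^\nu(x^\nu,y^\nu)<\beta$ along a subsequence. A further subsequence converges to some $y$, weakly in case (c). Definition 2.1(ii) forces $y\in Y$ and $F(x,y)\le\beta$, a contradiction.

In cases (a)–(c), for fixed $k$, all the sets $B_k^\nu$ lie in one such $K$, so (2) gives (A2). In case (d), (2) gives $\liminf h^\nu(x^\nu)\ge h(x)-\varepsilon$ for every $\varepsilon>0$. □

Case (d) restates [16, Theorem 4.2]. Case (a) places no additional condition on the bifunctions. Case (b) requires knowledge of the set $Y$, but not of the values of $F$.

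**Lemma 3.1 (one-sided estimates)** *For an admissible truncation, the following hold.*

(i) *If $\kappa_\nu\to^N\infty$ and $x^\nu\to^N x$, then $\limsup_N h^\nu_{\kappa_\nu}(x^\nu)\le h(x)$.*

(ii) *If $\kappa_\nu\to\infty$ and $A\subset\mathcal X$ is compact, then $\limsup_\nu\sup_A h^\nu_{\kappa_\nu}\le\sup_A h$.*

(iii) *If $U\subset\mathcal X$ is open, then $\liminf_\nu\sup_U h_k^\nu\ge\sup_U h$ for each $k$.*

**Proof.** For fixed $k$, we have $h^\nu_{\kappa_\nu}\le h^\nu_k$ for large $\nu\in N$, so (i) follows from (A1). If (ii) fails, there are $\beta>\sup_Ah$ and points $x^\nu\in A$, converging along a subsequence, with $h^\nu_{\kappa_\nu}(x^\nu)>\beta$. This contradicts (i). Part (iii) follows by applying (A2) at each point of $U\cap X$. □

### 3.2 Algorithm

Let $\mathcal X$ be separable, and fix a sequence $U_1,U_2,\dots$ of nonempty open sets that form a base. For $t\in[-\infty,\infty]$, put $\pi_k(t):=\max\{-k,\min\{t,k\}\}$. This function is continuous and nondecreasing, and
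$$\pi_k(t)>-k\quad\Longrightarrow\quad t\ge\pi_k(t). \tag{3}$$
We summarize the $\nu$th approximation at level $k$ by the vector $s_k^\nu\in[-k,k]^k$ with entries
$$s^\nu_{k,i}:=\pi_k\big(\sup\nolimits_{U_i}h_k^\nu\big),\qquad i=1,\dots,k .$$
Let $r_k:=1/(10k)$. The algorithm needs only vectors $\sigma_k^\nu\in\mathbb R^k$ with $\|\sigma_k^\nu-s_k^\nu\|_\infty\le r_k$.

**Algorithm.**

1. Start with $\nu=1$.
2. Let $k_\nu$ be the smallest $k$ such that $\|\sigma_k^\nu-\sigma_k^\mu\|_\infty>r_k$ for every $\mu<\nu$ with $k_\mu=k$.
3. Report the function $h^\nu_{k_\nu}$ and the tolerance $1/k_\nu$. Increase $\nu$ by one and return to Step 2.

Step 2 is a first-fit coloring of the stages. It picks the lowest level at which the current approximation differs from all those already reported at that level. An unused level always qualifies, so $k_\nu\le\nu$. If $X^\nu$ and the sets $B_k^\nu$ are finite, each stage takes finitely many evaluations of $F^\nu$. In general, it requires solving finitely many maxinf-problems globally to a prescribed accuracy, and we make no claim about that cost.

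**Lemma 3.2 (sequential diagonalization)** *The levels satisfy $k_\nu\to\infty$. Moreover, for each $k$ and all large $\nu$, there is a $\mu$ with $k_\mu=k$ and $\|s_k^\mu-s_k^\nu\|_\infty\le3r_k$.*

**Proof.** The vectors $\sigma_k^\mu$ with $k_\mu=k$ lie in a bounded subset of $\mathbb R^k$ and are more than $r_k$ apart. Each level is therefore chosen only finitely often, and $k_\nu\to\infty$. If $k_\nu>k$, then level $k$ was rejected at stage $\nu$. Hence $\|\sigma_k^\nu-\sigma_k^\mu\|_\infty\le r_k$ for some $\mu$ with $k_\mu=k$, and the triangle inequality completes the proof. □

## 4 Convergence of Truncated Inf-Projections

The following notion combines hypo-convergence with convergence of all level sets under an explicit tolerance.

**Definition 4.1 (recovery)** Levels $\{\kappa_\nu\}_{\nu\in\mathbb N}$ *recover $h$ along $N$* if $\kappa_\nu\to\infty$,
$$\limsup\operatorname{hypo}h^\nu_{\kappa_\nu}=\lim\nolimits_N\operatorname{hypo}h^\nu_{\kappa_\nu}=\operatorname{hypo}h, \tag{4}$$
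and, for every $\alpha\in\mathbb R$, the sets $S^\nu_\alpha:=\{x:h^\nu_{\kappa_\nu}(x)\ge\alpha-1/\kappa_\nu\}$ satisfy
$$\limsup S_\alpha^\nu=\lim\nolimits_N S_\alpha^\nu=\{x:h(x)\ge\alpha\}. \tag{5}$$

The outer limits in (4) and (5) run over the *whole* sequence, so they can be used without knowing $N$. For $\alpha=0$, the right-hand side of (5) is $Q(F)$.

**Lemma 4.1 (criterion for recovery)** *Suppose that $\mathcal X$ is separable, the truncation is admissible, and $\kappa_\nu\to\infty$. Suppose also that, whenever $x\in U_j$ and $h(x)\ge\alpha\in\mathbb R$,*
$$\pi_{\kappa_\nu}\big(\sup\nolimits_{U_j}h^\nu_{\kappa_\nu}\big)>\alpha-1/\kappa_\nu\quad\text{for all large }\nu\in N. \tag{6}$$
*Then $\{\kappa_\nu\}$ recovers $h$ along $N$.*

**Proof.** By Lemma 3.1(i), the outer limits in (4) and (5) are contained in the right-hand sides. Let $h(x)\ge\alpha$ and $x\in U_j$. For large $\nu\in N$ we have $\alpha-1/\kappa_\nu\ge-\kappa_\nu$, so (3) and (6) show that $U_j$ meets $S_\alpha^\nu$. Thus $x$ lies in the inner limit of $S_\alpha^\nu$ along $N$. Since $S_\alpha^\nu\times\{\alpha-1/\kappa_\nu\}\subset\operatorname{hypo}h^\nu_{\kappa_\nu}$, the point $(x,\alpha)$ lies in the inner limit of the hypographs along $N$. □

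We can now state the main result.

**Theorem 4.1 (recovery of inf-projections)** *Suppose that $\mathcal X$ is separable and the truncation is admissible. The latter holds, in particular, if $F^\nu$ lop-converges to $F$, the space $\mathcal Y$ is separable and locally compact, and the truncation is that of Proposition 3.1(a).*

(i) *The levels $\{k_\nu\}$ produced by the Algorithm recover $h$ along some $N_0$.*

(ii) *There are $\bar k_\nu\to\infty$, depending on the whole sequence, such that any levels $\kappa_\nu\to\infty$ with $\kappa_\nu\le\bar k_\nu$ recover $h$ along $\mathbb N$.*

**Proof.** By Lemma 3.1(iii), there are $\nu_1<\nu_2<\cdots$ such that
$$s^\nu_{k,i}\ge\pi_k\big(\sup\nolimits_{U_i}h\big)-r_k\quad\text{for all }i\le k\text{ and }\nu\ge\nu_k. \tag{7}$$

For (i), fix $k$ and apply Lemma 3.2 with a large $\nu\ge\nu_k$. We obtain a stage $\mu_k$ with $k_{\mu_k}=k$ and $s^{\mu_k}_{k,i}\ge\pi_k(\sup_{U_i}h)-4r_k$ for all $i\le k$. The stages $\mu_k$ are distinct, so $N_0:=\{\mu_k:k\in\mathbb N\}$ is infinite.

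Suppose that $x\in U_i$ and $h(x)\ge\alpha$. Then $\pi_k(\sup_{U_i}h)\ge\alpha$ for $k\ge|\alpha|$. Since $4r_k<1/(2k)$, it follows that
$$\pi_{k_m}\big(\sup\nolimits_{U_i}h^m_{k_m}\big)>\alpha-\frac1{2k_m}\quad\text{for all }m\in N_0\text{ with }k_m\ge\max\{i,|\alpha|\}. \tag{8}$$
Because $k_m\to\infty$, Lemma 4.1 applies.

For (ii), let $\bar k_\nu:=\max\{k:\nu_k\le\nu\}$ for $\nu\ge\nu_1$, and $\bar k_\nu:=1$ otherwise. If $\kappa_\nu\le\bar k_\nu$ and $\nu\ge\nu_1$, then (7) holds with $k=\kappa_\nu$. This gives (6) with $N=\mathbb N$. □

Part (ii) is a diagonalization of the classical kind. With the trivial truncation of Proposition 3.1(d), it returns the conclusion of [16, Theorem 4.2]. Part (i) removes the need to know $\bar k_\nu$. It adds something even under tightness, because it supplies computed tolerances that work for all quasi-stationary points at once.

The set $N_0$ may be sparse. If $\mathcal X$ is locally compact, it can be enlarged by comparing each stage with its recent predecessors, somewhat as in Lepskii's method [11]. Write $i\prec j$ if the closure of $U_i$ is compact and contained in $U_j$, and let $W_\nu:=\{m\in\mathbb N:\sqrt\nu\le m\le\nu\}$. Define $\ell_\nu$ as the largest $k\le\min_{m\in W_\nu}k_m$ such that
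$$\pi_k\big(\sup\nolimits_{U_j}h_k^\nu\big)\ge\pi_k\big(\sup\nolimits_{U_i}h^m_{k_m}\big)-\frac1{2k}\quad\text{for all }m\in W_\nu\text{ and }i,j\le k\text{ with }i\prec j. \tag{9}$$
Put $\ell_\nu:=1$ if there is no such $k$. Like $k_\nu$, the level $\ell_\nu$ depends only on the first $\nu$ approximations and their truncations.

**Theorem 4.2 (recovery with upper density one)** *Suppose that $\mathcal X$ is separable and locally compact and the truncation is admissible. Then $\{\ell_\nu\}$ recovers $h$ along a set of upper density one.*

**Proof.** Fix $k$. For $i\prec j$, parts (ii) and (iii) of Lemma 3.1 give
$$\limsup_m\,\sup_{U_i}h^m_{k_m}\le\sup_{\operatorname{cl}U_i}h\le\sup_{U_j}h\le\liminf_\nu\,\sup_{U_j}h^\nu_k .$$
There are finitely many pairs $i,j\le k$, and $\min W_\nu\to\infty$. Applying $\pi_k$, we see that (9) holds for all large $\nu$. Also $\min_{m\in W_\nu}k_m\to\infty$. Hence $\ell_\nu\to\infty$, and (9) holds with $k=\ell_\nu$ for all large $\nu$.

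Let $N_0$ be the set constructed in the proof of Theorem 4.1, and put
$$N:=\bigcup_{m\in N_0}\{m,m+1,\dots,m^2\}.$$
This set has upper density one. To verify (6), let $x\in U_j$ and $h(x)\ge\alpha$. By local compactness, there is an $i\prec j$ with $x\in U_i$. Take $\nu\in N$ so large that $k:=\ell_\nu$ satisfies (9) and $k\ge\max\{i,j,|\alpha|+1\}$. Choose $m\in N_0\cap W_\nu$. Then $k_m\ge k$, so (8) and (3) give
$$\sup\nolimits_{U_i}h^m_{k_m}>\alpha-\frac1{2k_m}\ge\alpha-\frac1{2k}.$$
Since $\alpha-1/(2k)<k$, we also have $\pi_k(\sup_{U_i}h^m_{k_m})>\alpha-1/(2k)$. Now (9) yields $\pi_k(\sup_{U_j}h_k^\nu)>\alpha-1/k$, and Lemma 4.1 applies. □

The same result, applied to the outer variable, replaces the second tightness condition, which [16, Theorem 4.3] uses to approximate maxinf-values and maxinf-points.

**Corollary 4.1 (maxinf-points and values)** *Suppose that $\mathcal X$ has an exhaustion $\{A_k\}$, that $F^\nu$ lop-converges ancillary-tightly to $F$, and that $\sup h$ is finite. Then levels $\ell_\nu\to\infty$ can be selected from $F^1,\dots,F^\nu$ so that*
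$$v^\nu:=\sup\nolimits_{A_{\ell_\nu}}h^\nu,\qquad M^\nu:=\{x:h^\nu(x)>-\infty,\ h^\nu(x)\ge v^\nu-1/\ell_\nu\}$$
*satisfy $\liminf v^\nu=\sup h$ and $\limsup M^\nu=\operatorname{argmax}h$. Both are limits along a common set of upper density one.*

**Proof.** By Proposition 3.1(d), $h^\nu$ hypo-converges to $h$. The set $D:=\{h>-\infty\}$ is nonempty, and hence so is $D^\nu:=\{h^\nu>-\infty\}$ for all but finitely many stages, which we skip. Define
$$H^\nu(x,z):=h^\nu(x)-h^\nu(z)\ \text{ on }D^\nu\times D^\nu,\qquad H(x,z):=h(x)-h(z)\ \text{ on }D\times D .$$
Every $w\in D$ is a limit of points $w^\nu\in D^\nu$ with $h^\nu(w^\nu)\to h(w)$. Moreover, $\limsup_N h^\nu(w^\nu)\le h(w)$ whenever $w^\nu\to^N w\in\mathcal X$. Using the first fact for $z$ and the second for $x$ gives Definition 2.1(i). Exchanging the roles gives Definition 2.1(ii). Thus $H^\nu$ lop-converges to $H$, whose inf-projection is $h-\sup h$.

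Apply Theorem 4.2 to $H^\nu$ with the truncation $D^\nu\cap A_k$, and let $N$ be the resulting set. The truncated inf-projection equals $h^\nu-v^\nu$ on $D^\nu$, so (5) with $\alpha=0$ proves the claims about $M^\nu$.

For $w\in D$, the points $w^\nu$ in the first fact eventually lie in $A_{\ell_\nu}$. Hence $\liminf v^\nu\ge\sup h$. Finally, fix $x\in D$. By (4), there are $x^\nu\to^N x$ with $\liminf_N(h^\nu(x^\nu)-v^\nu)\ge h(x)-\sup h$. Since $\limsup_Nh^\nu(x^\nu)\le h(x)$, we obtain $\limsup_Nv^\nu\le\sup h$. □

If only the outer limit of the near-stationary sets is wanted, separability of $\mathcal X$ can be dropped. The tolerance is then tightened locally, near the points already accepted.

**Theorem 4.3 (arbitrary outer spaces)** *Let $\mathcal X$ be any metric space and let the truncation be admissible. Starting from $\varepsilon^1\equiv1$, define*
$$k^\nu(x):=\lceil1/\varepsilon^\nu(x)\rceil,\qquad S^\nu:=\big\{x:h^\nu_{k^\nu(x)}(x)\ge-\varepsilon^\nu(x)\big\},$$
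$$\varepsilon^{\nu+1}(x):=\min\big\{\varepsilon^\nu(x),\ 1/\nu+\operatorname{dist}(x,S^\nu)\big\}.$$
*Then $\limsup S^\nu=Q(F)$.*

**Proof.** The functions $\varepsilon^\nu$ are positive, $1$-Lipschitz and nonincreasing in $\nu$. We have $\varepsilon^\nu(x)\to0$ exactly when $\inf_\mu\{1/\mu+\operatorname{dist}(x,S^\mu)\}=0$, that is, exactly when $x\in\limsup S^\nu$.

Suppose that $x^\nu\in S^\nu$ and $x^\nu\to^Nx$. Then $\varepsilon^\nu(x^\nu)\le\varepsilon^\nu(x)+d(x,x^\nu)\to^N0$. Lemma 3.1(i) with $\kappa_\nu=k^\nu(x^\nu)$ gives $h(x)\ge0$.

Conversely, suppose that $h(x)\ge0$ but $x\notin\limsup S^\nu$. Then there is a $k$ with $\varepsilon^\nu(x)\ge2/k$ for all $\nu$. Take $x^\nu\to x$ from (A2) for this $k$. For large $\nu$ we have $\varepsilon^\nu(x^\nu)\ge1/k$, hence $k^\nu(x^\nu)\le k$ and
$$h^\nu_{k^\nu(x^\nu)}(x^\nu)\ge h^\nu_k(x^\nu)\ge-1/k\ge-\varepsilon^\nu(x^\nu).$$
Thus $x^\nu\in S^\nu$ for large $\nu$, a contradiction. □

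## 5 Limits of Sequential Methods

We next compare our rules with all conceivable ones.

**Definition 5.1 (sequential method)** A sequential method on $(\mathcal X,\mathcal Y)$ is any map that assigns a set $S^\nu\subset\mathcal X$ to each finite list $(F^1,\dots,F^\nu)$ of bifunctions. It is *exact* on a sequence lop-converging to $F$ if $\limsup S^\nu=Q(F)$.

No computability or measurability is required. We repeatedly use the following adversary argument.

**Lemma 5.1 (switching inputs)** *Fix a sequential method and bifunctions $F_j^\nu$, $j,\nu\in\mathbb N$. For each $j$, let $P_j$ be a property of finite lists $(S^1,\dots,S^\nu)$. Suppose that, whenever $\{j_\nu\}$ is nondecreasing and eventually equal to $j$, the input $\{F^\nu_{j_\nu}\}$ produces $P_j$ at infinitely many stages. Then there are nondecreasing $j_\nu\to\infty$ and stages $n_1<n_2<\cdots$ such that the input $\{F^\nu_{j_\nu}\}$ produces $P_j$ at stage $n_j$ for every $j$.*

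**Proof.** Let $n_0=0$. After stage $n_{j-1}$, keep $j_\nu=j$ until $P_j$ first holds, and call that stage $n_j$. It is finite by assumption. Later inputs do not affect earlier outputs. □

**Theorem 5.1 (characterization of the spaces)** *There is a sequential method on $(\mathcal X,\mathcal Y)$ that is exact on every lop-convergent sequence if and only if $\mathcal Y$ is separable and locally compact.*

**Proof.** Sufficiency follows from Proposition 3.1(a) and Theorem 4.3.

For necessity, fix such a method and a point $\bar x\in\mathcal X$. For $E\subset\mathcal Y$, let $F_E:\{\bar x\}\times\mathcal Y\to\mathbb R$ equal $-1$ for $y\in E$ and $0$ otherwise. If $\lim E^\nu=E$, then $F_{E^\nu}$ lop-converges to $F_E$: the inner limit gives Definition 2.1(i), and the outer limit gives Definition 2.1(ii). On such an input, exactness implies
$$\bar x\in\limsup S^\nu\iff E=\emptyset. \tag{10}$$

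*Local compactness.* Suppose that $\bar y\in\mathcal Y$ has no compact neighborhood. For each $j$, the closed ball of radius $1/j$ about $\bar y$ then contains a sequence $\{y_j^\nu\}_\nu$ with no cluster point in $\mathcal Y$. The sets $E^\nu=\{y^\nu_{j_\nu}\}$ converge to $\emptyset$ if $j_\nu$ is eventually constant, and to $\{\bar y\}$ if $j_\nu\to\infty$. By (10), Lemma 5.1 applies with $P_j$ the property $\operatorname{dist}(\bar x,S^\nu)<1/j$. It produces an input with $E=\{\bar y\}$ and $\bar x\in\limsup S^\nu$, contradicting (10).

*Separability.* Suppose that $\mathcal Y$ is not separable. It then contains an uncountable set $T$ whose points have mutual distances at least some $\rho>0$. Every subset of $T$ is closed in $\mathcal Y$.

By Bernstein's theorem [13, Chapter 5], there is an uncountable subset of $\mathbb R$ that contains no uncountable closed set. Let $Z$ be a subset of it of cardinality $\aleph_1$. Then $Z$ is not a countable union of closed subsets of $\mathbb R$. Fix an injection $\iota:Z\to T$.

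Given nonempty open intervals $I^1\supset I^2\supset\cdots$ with rational endpoints, we feed the method the bifunctions $F_{E^\nu}$ with $E^\nu=\iota(Z\cap I^\nu)$. These sets are closed and decreasing, so they converge to $E=\iota(Z\cap\bigcap_\nu I^\nu)$.

Call a finite nonempty nested list $c$ of such intervals a *chain*. Let $I(c)$ be its last interval, and let $\Delta(c)$ be the distance from $\bar x$ to the method's output on $c$. For $j\in\mathbb N$, put
$$Z_{c,j}:=I(c)\setminus\bigcup\big\{I(c'):c'\text{ is a chain properly extending }c,\ \Delta(c')<1/j\big\}.$$
There are countably many of these sets, and each is a countable union of closed subsets of $\mathbb R$. We reach a contradiction by showing that their union is $Z$.

If $z\in Z_{c,j}$, extend $c$ to an infinite nested sequence with intersection $\{z\}$. All outputs after $c$ are at distance at least $1/j$ from $\bar x$. By (10), $E\ne\emptyset$, so $z\in Z$.

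If $z\in\mathbb R$ lies in no $Z_{c,j}$, start with a chain $c_0$ such that $z\in I(c_0)$. Since $z\notin Z_{c_{j-1},j}$, we can successively choose proper extensions $c_j$ of $c_{j-1}$ with $z\in I(c_j)$ and $\Delta(c_j)<1/j$. The resulting infinite input has $\bar x\in\limsup S^\nu$, so $E=\emptyset$ by (10). As $z$ lies in all of its intervals, $z\notin Z$. □

The first construction is the classical one showing that set-convergence is not topological without local compactness; see [4]. The second adapts the standard way of turning a strategy in a topological game into a countable cover; see [9, Section 21].

Even on the real line, upper density in Theorem 4.2 cannot be replaced by lower density.

**Theorem 5.2 (no positive lower density)** *Let $G_\delta$ be as in Example 2.1. Suppose that a sequential method on $(\mathbb R,\mathbb R)$ satisfies $\limsup S^\nu\subset Q(G_\delta)$ on every input $\{G_{\delta_\nu}\}$ with $\delta_\nu\to\delta$. Then there are positive $\delta_\nu\to0$ for which every $N$ with $\lim_NS^\nu=Q(G_0)$ has lower density zero.*

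*The same holds for methods that output subsets of $\mathbb R^2$, with $Q(G_\delta)$ replaced by the hypograph of the inf-projection of $G_\delta$.*

**Proof.** Let $J=[-\frac12,\frac12]$ and $F_j^\nu=G_{1/j}$. If $j_\nu$ is eventually equal to $j$, then $\limsup S^\nu\subset\{1\}$. By compactness, only finitely many $S^\nu$ meet $J$. Lemma 5.1 therefore applies with $P_j$ the property that fewer than $\nu/j$ of the sets $S^1,\dots,S^\nu$ meet $J$.

We obtain $\delta_\nu=1/j_\nu\to0$ such that $\{\nu:S^\nu\cap J\ne\emptyset\}$ has lower density zero. Since $0\in Q(G_0)$, this set contains all but finitely many elements of any $N$ as in the statement. For hypographs, repeat the argument with $J\times J$ and the point $(0,0)$. □

## 6 Applications and Further Examples

In Example 2.1, Theorems 4.1 and 4.2 apply with $B_k^\nu=[-k,k]$. The near-stationary sets then have outer limit $\{0,1\}$, however slowly $\delta_\nu$ vanishes. The next two examples concern infinite dimensions.

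**Example 6.1 (weakly convergent gradients)** Let $C$ be a nonempty closed convex subset of a separable Hilbert space, and let $f,f^\nu$ be continuously differentiable. On $C\times C$, define
$$F^\nu(x,y)=\langle\nabla f^\nu(x),y-x\rangle+\tfrac12\|y-x\|^2,$$
and define $F$ likewise from $f$. These bifunctions give the usual optimality functions for minimization over $C$ [14, 16].

Suppose that the gradients are bounded on bounded sets, uniformly in $\nu$, and that $\nabla f^\nu(x^\nu)\to\nabla f(x)$ *weakly* whenever $x^\nu\to x$. Then $F^\nu(x^\nu,y^\nu)\to F(x,y)$ along all convergent sequences, so $F^\nu$ lop-converges to $F$. Proposition 3.1(b) applies, and Theorem 4.1 recovers all stationary points.

Ancillary tightness can fail here. Take $C=\ell^2$ with unit vectors $e_\nu$, and let $f^\nu(x)=\frac12\|x-e_\nu\|^2$ and $f(x)=\frac12\|x\|^2+\frac12$. Then $h^\nu$ hypo-converges to $h-\frac12$. Without truncation, no vanishing tolerances detect the minimizer $0$.

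**Example 6.2 (minimax problem)** The obstruction in Theorem 5.1 occurs for standard optimality functions. On $\ell^2$, let
$$f_j^\nu(x)=\max\{x_1,\ jx_{\nu+1},\ -1\},\qquad F_j^\nu(x,y)=f_j^\nu(y)-f_j^\nu(x)+\tfrac12\|y-x\|^2 .$$
Because the three pieces are affine, $F_j^\nu$ is given by the minimax formula of [16, Example 2.3].

If $j_\nu$ is eventually constant, then $f^\nu_{j_\nu}(x^\nu)\to f(x):=\max\{x_1,0\}$ whenever $x^\nu\to x$. If $j_\nu\to\infty$, then $f^\nu_{j_\nu}$ epi-converges to $f(x):=\max\{x_1,-1\}$. Indeed, this continuous function is a lower bound, and its value at $x$ is attained after replacing the coordinate $x_{\nu+1}$ by $-1/j_\nu$.

In both cases, the argument used for $H^\nu$ in Corollary 4.1 shows that $F^\nu_{j_\nu}$ lop-converges to $f(y)-f(x)+\frac12\|y-x\|^2$. The origin is stationary in the first case but not in the second. Lemma 5.1, with $P_j$ the property $\operatorname{dist}(0,S^\nu)<1/j$, shows that no sequential method is exact on all these inputs. In particular, the Lipschitz constants in Proposition 3.1(b) cannot be allowed to depend on $\nu$.

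The last example shows that maxinf-points are harder to recover than quasi-stationary points, for which the relevant value $0$ is known in advance.

**Example 6.3 (maxinf-points)** Let $\mathcal X=\{0,1\}$ and $\mathcal Y=\mathbb R$, with $F_j(0,y)=0$ and $F_j(1,y)=\max\{-1,1+y/j\}$. The only maxinf-point of $F_j$ is $0$. If $j_\nu\to\infty$, then $F_{j_\nu}$ lop-converges to $F(x,y)=x$, whose only maxinf-point is $1$. By Lemma 5.1, with $P_j$ the property $0\in S^\nu$, no sequential method has $\limsup S^\nu=\operatorname{argmax}h$ on all these inputs. Ancillary tightness therefore cannot simply be omitted from Corollary 4.1.

## 7 Conclusions

When the inner space is separable and locally compact, lopsided convergence alone allows a sequential rule to produce near-stationary sets whose cluster points are exactly the quasi-stationary points. For separable outer spaces, an adaptive truncation also turns the containment of hypographs into an equality and gives hypo-convergence along a subsequence. This subsequence can be given upper density one when both spaces are separable and locally compact. For general bifunctions, the condition on the inner space is necessary, and convergence along the whole sequence cannot be guaranteed without further information.
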